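# A Nearly Logarithmic Lower Bound for Online Learning of Facility Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, He, Vitale, Wang and Herbster gave a learner for the Facility location game whose loss over $T$ trials is within a factor $O(\ln T)$ of that of any fixed set of sites, up to a sublinear additive term. Their learner stores a few numbers per site, updates them deterministically, and uses randomness only when selecting the sites to open. We prove that every learner with deterministic updates and polylogarithmically many bits per site loses a factor $\Omega(\ln T/\ln\ln T)$, even if its additive term may be $T^{0.99}$. The bound needs no complexity assumption, allows unlimited computation, and holds once the number of sites is of order $\ln^2 T$. It is also tight: for uniform opening costs, the best factor attainable with $s\ge\operatorname{polylog}T$ bits per site is $\Theta(1+\ln T/\ln s)$.

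## 1 Introduction

The Facility location game of [1] is played on $N$ sites for $T$ trials. On every trial the learner opens some sites, and only afterwards sees what they cost to open and how far each one is from the current user. It pays for the open sites and for the user's cheapest connection to one of them. Its total payment is compared with that of a fixed set of sites.

Two algorithms are discussed in [1]. Hedge [2] has approximation ratio $1$, but keeps a weight for each of the $2^N-1$ possible selections. The algorithm proposed in [1] keeps $O(N)$ weights and has ratio $O(\ln T)$. The two have the same form: the memory is a deterministic function of the costs seen so far, and the selection is drawn from a distribution determined by the memory. Any combination of a deterministic online convex optimiser with randomised rounding has this form too.

A ratio that grows with the horizon is unusual in online learning. One might hope to remove it with a better relaxation, a better rounding, or more computation on each trial. We show that these changes can save at most a factor $O(\ln\ln T)$ while the memory stays nearly linear. We also show that, with polynomial memory, a ratio depending on $N$ alone must be $\Omega(\sqrt N/\ln N)$.

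The main difficulty is the length of the game. The adversary must hide a good set of $O(\ln T)$ sites for all $T$ trials, although the learner has ample room to store this set, and although $T$ may be superpolynomial in the size of the memory. We handle this with a binary search over time, in which only $O(\ln T)$ memory states ever need to be described.

### 1.1 Related Work

Two negative results appear in [1]. The first is the remark that the offline problem is NP-hard to approximate within $(1-\epsilon)\ln T$ [3]. This is conditional and concerns running time. It cannot be expected to apply when $N$ is polylogarithmic in $T$, since exhaustive search then takes quasi-polynomial time. The second, in Appendix G of [1], is that a fully deterministic learner cannot match the bound of that paper. Its proof needs Nature to know the selected set. In our setting Nature knows only the distribution of that set. We are not aware of a published memory lower bound for this game.

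Memory bounds for prediction with expert advice are given in [4, 5, 6], and for deterministic algorithms in [7]. They concern additive regret for unstructured losses. In our game the learner may open the union of many experts' sets, which multiplies their failure probabilities while only adding their opening costs. The extractor method [8] gives memory bounds for randomised learners on independent samples, but needs nearly orthogonal hypotheses. Ours are far from orthogonal (see Section 3.5).

For set cover with $m$ sets arriving in a stream and a universe of size $U$, Assadi [9] shows that ratio $\alpha$ needs space $\tilde\Omega(mU^{1/\alpha})$ in polylogarithmically many passes. Our trade-off has the same shape. In our game, however, it is the elements that arrive, they may recur any number of times, and the solution may change on every trial. Doron-Arad and Naor [10] prove an $\Omega(m/\ln m)$ bound on the competitive ratio of online set cover with polynomial memory. Their argument depends on purchases being irrevocable.

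Several of our tools are known. Binary search over the memory configurations of a derivation is standard in proof complexity [11]. Our Theorem 3.3 can be read as a lower bound for semantic refutations with a limited supply of lines. The closest result of that kind known to us is [12], which we do not use. Our algorithm repeatedly covers what earlier solutions left uncovered, an idea from streaming set cover [13, 14], and compresses its data by the merge-and-halve method [15].

### 1.2 Structure of the Paper

Section 1.3 fixes notation, and Section 2 states the model and results. Section 3 builds the adversary and Section 4 gives the matching algorithm. Section 5 lists what remains open. All theorems are proved, in order, in Appendix A.

### 1.3 Definitions

We write $[a]:=\{1,\dots,a\}$, and $\mathcal I(\pi)$ for the indicator of a predicate $\pi$. The family of non-empty subsets of $[N]$ is $\mathcal X$. A set *misses* another if the two are disjoint. Throughout, $T\ge 4$ and
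$$n:=\lceil\log_2T\rceil .$$

## 2 Problem Description and Results

We scale all costs to lie in $[0,1]$. Before the game, Nature fixes opening costs $\boldsymbol c^t\in[0,1]^N$ and connection costs $\boldsymbol d^t\in[0,1]^N$ for all $t\in[T]$. On trial $t$:

1. Learner selects $X^t\in\mathcal X$.
2. Learner is shown $\boldsymbol c^t$ and $\boldsymbol d^t$.
3. Learner pays $\ell^t(X^t)$, where $\ell^t(X):=\sum_{i\in X}c^t_i+\min_{i\in X}d^t_i$.

The opening costs are *uniform* if, on each trial, they are the same for all sites.

An *$S$-bit learner* consists of an initial state $u_0\in\{0,1\}^S$ and, for each $t\in[T]$, two arbitrary functions $\operatorname{play}_t$ and $\operatorname{update}_t$. On trial $t$ it draws $X^t$ from the distribution $\operatorname{play}_t(u_{t-1})$, and then moves to the state
$$u_t:=\operatorname{update}_t(u_{t-1},\boldsymbol c^t,\boldsymbol d^t)\in\{0,1\}^S .$$
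Thus selections are random and **updates are deterministic**. The functions may depend on $N$ and $T$, and the work done within a trial is not limited. The learner has *ratio* $\alpha\ge0$ and *additive term* $R$ if, for all cost sequences and all $X^*\in\mathcal X$,
$$\mathbb E\left(\sum_{t=1}^T\ell^t(X^t)\right)\le\alpha\sum_{t=1}^T\ell^t(X^*)+R. \tag{1}$$

The algorithms of [1] are written with real numbers, but need little precision.

**Theorem 2.1.** *For $K\in[N]$, the algorithm $\mathrm{FL}^\circ(N,1,1,K)$ of [1], with rounded gradients, is an $O(Nn)$-bit learner. It satisfies (1) whenever $|X^*|\le K$, with $\alpha=\lceil\ln(T)/2\rceil$ and $R=O\big(Kn\sqrt{T\ln(2N)}\big)$.*

Our main result is the following.

**Theorem 2.2.** *Let $g\ge2$ be an integer, let $S\ge N\ge(12gn)^2$, and let $1\le R\le T$. Every $S$-bit learner with ratio $\alpha$ and additive term $R$ satisfies*
$$\alpha\ \ge\ \left(1-\frac1g\right)\frac{\ln(T/R)}{\ln\big((100gn)^2\,S/N\big)}-2 .$$
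*This holds even if (1) is required only for one known opening cost shared by all sites and trials, for connection costs in $\{0,1\}$, and for $|X^*|=3gn$.*

Take $g=2$ and fix $\delta\in(0,1)$. The theorem has two immediate consequences.

- If $N\ge(24n)^2$, $S\le N\,n^{O(1)}$ and $R\le T^{1-\delta}$, then $\alpha=\Omega(\ln T/\ln\ln T)$. So the ratio in Theorem 2.1 is within $O(\ln\ln T)$ of the best possible for its memory.
- If $S\le N^{O(1)}$ and $R\le N^{O(1)}T^{1-\delta}$, then the horizon $T=2^{\lfloor\sqrt N/24\rfloor}$ gives $\alpha=\Omega(\sqrt N/\ln N)$. In particular, $\ln T$ cannot be replaced by any power of $\ln N$.

The logarithm in the denominator cannot be removed.

**Theorem 2.3.** *Let $N\le T$, let $\mu\ge2$ be an integer, and let $k:=\lceil\ln T/\ln\mu\rceil$.*

1. *There is an $O(\mu^2N^2n^4)$-bit learner with ratio $4k$ and additive term $O(kN^2)$.*
2. *For uniform opening costs, there is an $O(\mu^2Nn^8)$-bit learner with ratio $8k+4$ and additive term $O(kN^2)$.*

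**Corollary 2.4.** *Fix $\delta\in(0,1)$ and a sufficiently large constant $C_0$. Let $T$ be sufficiently large, $N\ge(24n)^2$, $C_0nN^2\le R\le T^{1-\delta}$ and $S\ge Nn^{10}$. For uniform opening costs, the best ratio of an $S$-bit learner with additive term $R$ is*
$$\Theta\left(1+\frac{\ln T}{\ln(S/N)}\right).$$
*If also $S\ge N^3$, the same holds for arbitrary opening costs.*

## 3 The Adversary

We build the instance for Theorem 2.2 in stages. Fix an $S$-bit learner and put $B:=(100gn)^2S/N$. The theorem is trivial if $B\ge T$, so we assume that $B<T$.

### 3.1 Candidates and Requests

Define
$$m:=\left\lfloor\frac{N}{18g^2n}\right\rfloor,\qquad K:=3gn,\qquad b:=6gm,\qquad \eta:=\frac{m}{64Sn},\qquad \varepsilon:=\frac RT .$$
The hypotheses give $m\ge N/(36g^2n)$ and
$$m\ge8n,\qquad Kb\le N,\qquad 256\le 4/\eta\le B<2^n. \tag{2}$$

Choose $K$ disjoint *blocks* of $b$ sites each. A *candidate* is a set consisting of one site from each block, and $\Omega$ is the set of all candidates. Every site has opening cost $\varepsilon/K$ on every trial.

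A *request* is a set $E\subseteq[N]$. It stands for the connection costs $d_i:=\mathcal I(i\notin E)$. It *kills* the candidates that miss it, and we denote the set of these by $\operatorname{kill}(E)$. A candidate that is never killed has cumulative loss $T\varepsilon=R$.

A *random request* contains each site of each block independently with probability $p$, where $(1-p)^{K-3n}=\eta/4$. It kills a given candidate with probability
$$q:=(1-p)^K=(\eta/4)^{g/(g-1)} .$$
By (2) we have $\ln(1/q)\ge1$ and
$$\rho:=\frac{\ln(1/\varepsilon)}{\ln(1/q)}\ \ge\ \left(1-\frac1g\right)\frac{\ln(T/R)}{\ln B}. \tag{3}$$

### 3.2 Requests that are Costly for Learner

A request is *costly at $(t,u)$* if a selection drawn from $\operatorname{play}_t(u)$ has expected loss at least $\varepsilon(\rho-1)$ on it. Such requests are never very rare.

**Theorem 3.1.** *For all $t$ and $u$, a random request is costly at $(t,u)$ with probability at least $1/T$.*

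### 3.3 Requests that Kill Many Candidates

A set $A\subseteq\Omega$ is *large* if $|A|\ge4^{-n}|\Omega|$. A request is *heavy for $A$* if it kills more than $\eta|A|$ members of $A$.

**Theorem 3.2.** *For every fixed large set $A$, a random request is heavy for $A$ with probability at most $2^{-m}$.*

### 3.4 Eliminating all Candidates

Suppose we are given a set $V_t(u)\subseteq\Omega$ for each $t\in\{0,\dots,T\}$ and each state $u$. A *pool* is a sequence $P_1,\dots,P_{T^3}$ of requests. An *elimination* from the pool is a sequence of states $u_0,\dots,u_T$ such that:

- $V_0(u_0)=\Omega$ and $V_T(u_T)=\emptyset$;
- for each $t\in[T]$ there is an $i$ with $V_{t-1}(u_{t-1})\setminus V_t(u_t)\subseteq\operatorname{kill}(P_i)$.

The next theorem is the heart of the argument. A random pool may kill every candidate many times over, and yet this cannot be verified step by step using only the given sets.

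**Theorem 3.3.** *Fix the sets $V_t(u)$, and then draw a pool of independent random requests. With probability at least $1/2$ there is no elimination from the pool.*

The proof follows a large set of candidates that are all discarded within one interval of trials, and repeatedly halves the interval. After each halving it deletes the candidates killed by heavy requests. The sets that arise have short descriptions, so Theorem 3.2 shows that few requests are heavy. When the interval is a single trial, one request must kill the whole set, and the deletions have made this impossible.

### 3.5 The Main Construction

The obvious adversary would choose $X^*$ and then send random requests conditioned on not killing it. This fails: the sites of $X^*$ would occur slightly more often than the others, and $N$ counters would reveal them. We instead let the learner's own states determine the sequence.

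A sequence of requests $E_1,\dots,E_t$ determines the learner's states $u_0,\dots,u_t$. Call the sequence *costly* if each $E_\tau$ is costly at $(\tau,u_{\tau-1})$. Define
$$V_t(u):=\{X\in\Omega:\ \text{some costly sequence of length $t$ leads to $u$ and never kills $X$}\}. \tag{4}$$
Theorems 3.1 and 3.3 will imply that some $V_T(u)$ is non-empty. Nature plays a sequence witnessing this. That sequence need not come from the pool, which serves only to prove that it exists.

## 4 The Algorithm

We now describe the learners of Theorem 2.3. Both draw sets from a family $\mathcal X'\subseteq\mathcal X$. Let $\gamma:=\max\{1,\ln|\mathcal X'|\}$, so that $\gamma\le N$.

### 4.1 Summarising Requests

A *summary* receives at most $T^3$ requests, each of weight $1/T^2$. It stores them in buffers $0,1,\dots,3n$, where a request in buffer $h$ has weight $2^h/T^2$. It represents the function $F$ for which $F(X)$ is the total weight of the stored requests that $X$ misses.

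Let $\beta:=\lceil(24n\mu)^2\gamma\rceil$. New requests enter buffer $0$. Whenever a buffer holds $2\beta$ requests it is *halved*: its requests are paired, one member of each pair moves to the next buffer, and the other is discarded. We use the first choice of members that minimises the *error* of the halving, which is the largest absolute change in $F(X)$ over $X\in\mathcal X'$.

**Theorem 4.1.** *If a summary receives total weight $W$, then the errors of all its halvings sum to at most $W/(8\mu)$.*

### 4.2 An Algorithm for Arbitrary Opening Costs

Take $\mathcal X':=\mathcal X$, and round all costs up to multiples of $1/T$. For $\theta\in[T]$ let $E^t_\theta:=\{i:d^t_i<\theta/T\}$, so that
$$\min_{i\in X}d^t_i=\frac1T\sum_{\theta\in[T]}\mathcal I(X\text{ misses }E^t_\theta). \tag{5}$$

The state consists of the cumulative opening cost $\bar c_i$ of each site, together with $k$ summaries representing functions $F_1,\dots,F_k$. Let $\lambda_j:=\mu^{k-j}$.

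**play:**

- Independently for each $j\in[k]$, draw $Y_j\in\mathcal X'$ with probability proportional to $\exp(-G_j(Y_j)/(N+1))$, where $G_j(X):=\sum_{i\in X}\bar c_i+F_j(X)/\lambda_j$.
- Return $Y_1\cup\dots\cup Y_k$.

**update:**

- For all $j$ and $\theta$, let $\pi_{j,\theta}$ be the probability, under this trial's distributions, that $Y_1\cup\dots\cup Y_{j-1}$ misses $E^t_\theta$.
- For all $j$ and $\theta$, give $\lceil T\pi_{j,\theta}\rceil$ copies of $E^t_\theta$ to summary $j$.
- Add $c^t_i$ to $\bar c_i$ for each site $i$.

The update uses the distributions of the $Y_j$ and not their values, so it is deterministic.

### 4.3 An Algorithm for Uniform Opening Costs

For a guess $K\in[N]$ of the size of $X^*$, we make three changes to the algorithm above.

- The family $\mathcal X'$ consists of the non-empty sets of size at most $K$.
- We also open a set $Y_0$ that contains each site independently with probability $K/N$.
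- We *drop* each $E^t_\theta$ with more than $(N/K)\ln T$ sites, by setting $\pi_{j,\theta}:=0$ for all $j$.

We run one copy for each distinct value $K=\min\{2^i,N\}$, $i\ge0$. For each copy we keep the sum $L$ of its expected losses, each rounded up to a multiple of $1/T$. On each trial we follow a copy chosen with probability proportional to $\exp(-L/(N+1))$.

## 5 Conclusions and Further Work

Among learners with deterministic updates and nearly linear memory, the ratio of [1] is optimal up to a factor $O(\ln\ln T)$, whatever the running time. For uniform opening costs that factor can be saved, although our algorithm for doing so enumerates exponentially many sets. Two questions are not settled here.

- Does Theorem 2.2 hold when the updates are randomised? Our proof covers coins that Nature knows in advance, since these can be built into the functions $\operatorname{update}_t$. It does not cover private coins.
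- For arbitrary opening costs, our algorithm needs about $N^2$ bits before it improves on [1]. Is quadratic memory necessary in that case?

## References

[1] S. Pasteris, T. He, F. Vitale, S. Wang, M. Herbster. Online learning of facility locations. arXiv:2007.02801.

[2] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[3] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[4] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837.

[5] B. Peng, F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974.

[6] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

[7] D. Woodruff, F. Zhang, S. Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709.

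[8] S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. arXiv:1708.02639.

[9] S. Assadi. Tight space-approximation tradeoff for the multi-pass streaming set cover problem. arXiv:1703.01847.

[10] I. Doron-Arad, J. Naor. A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183.

[11] T. Huynh, J. Nordström. On the virtue of succinct proofs. STOC 2012.

[12] S. de Rezende, D. Engström, Y. Ghannane, K. Risse. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. Preprint.

[13] E. Demaine, P. Indyk, S. Mahabadi, A. Vakilian. On streaming and communication complexity of the set cover problem. DISC 2014.

[14] S. Har-Peled, P. Indyk, S. Mahabadi, A. Vakilian. Towards tight bounds for the streaming set cover problem. arXiv:1509.00118.

[15] A. Bagchi, A. Chaudhary, D. Eppstein, M. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 2007.

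## Appendix A: Proofs

The proofs of the theorems in Sections 3 and 4 do not use those in Section 2.

### A.1 Proof of Theorem 2.1

The algorithm runs the Exponentiated gradient method on a simplex with $2N$ coordinates. Its gradients $\boldsymbol g^t$ lie in $[0,G]^{2N}$, where $G=3K\lceil\ln(T)/2\rceil$, and its weights $\boldsymbol w^t$ are determined by the sum of the earlier gradients. The analysis in [1] gives the stated $\alpha$ and $R$. It uses the weights only through the bound
$$\sum_t\boldsymbol g^t\cdot(\boldsymbol w^t-\boldsymbol v)=O\big(G\sqrt{T\ln(2N)}\big)$$
for all $\boldsymbol v$ in the simplex, which the method guarantees for any sequence of vectors in $[0,G]^{2N}$.

Round every gradient component down to a multiple of $G/T$. The bound holds for the rounded vectors, and restoring the true ones adds at most $G$ to its left side. The state is now $2N$ integers in $[0,T^2]$. ∎

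### A.2 Proof of Theorem 2.2

Define the sets $V_t(u)$ by (4). Draw a pool of independent random requests, and split it into $T$ batches of size $T^2$. Run the learner, giving it on trial $t$ the first request $E_t$ of batch $t$ that is costly at $(t,u_{t-1})$.

The state $u_{t-1}$ depends only on earlier batches. By Theorem 3.1, the run therefore fails to find a request with probability at most
$$T(1-1/T)^{T^2}\le Te^{-T}<1/2 .$$
So, by Theorem 3.3, there is a pool for which the run is completed and from which there is no elimination. Fix such a pool, and let $u_0,\dots,u_T$ be the states of the run.

The empty sequence shows that $V_0(u_0)=\Omega$. Suppose that $X\in V_{t-1}(u_{t-1})$ and that $E_t$ does not kill $X$. Appending $E_t$ to the sequence that witnesses $X\in V_{t-1}(u_{t-1})$ shows that $X\in V_t(u_t)$. Hence
$$V_{t-1}(u_{t-1})\setminus V_t(u_t)\subseteq\operatorname{kill}(E_t)\qquad\text{for all }t\in[T].$$
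Since the states do not form an elimination, $V_T(u_T)$ contains some candidate $X^*$.

By (4), some costly sequence of length $T$ never kills $X^*$. On this fixed sequence $X^*$ has cumulative loss $R$, while the learner has expected cumulative loss at least $T\varepsilon(\rho-1)=R(\rho-1)$. Now (1) gives $\alpha\ge\rho-2$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 2.3

For $G:\mathcal X'\to\mathbb R$ define
$$\Phi(G):=-(N+1)\ln\left(\frac1{|\mathcal X'|}\sum_{X\in\mathcal X'}e^{-G(X)/(N+1)}\right).$$
Then $\Phi(0)=0$, and the following standard facts hold.

1. $\Phi(G)\le G(X)+(N+1)\gamma$ for all $X\in\mathcal X'$.
2. $|\Phi(G)-\Phi(G')|\le\max_X|G(X)-G'(X)|$.
3. If $f:\mathcal X'\to[0,N+1]$ and $Y$ is drawn with probability proportional to $e^{-G(Y)/(N+1)}$, then $\Phi(G+f)\ge\Phi(G)+\mathbb Ef(Y)/2$.

The first two are immediate. The third follows from $e^{-x}\le1-x/2$ on $[0,1]$ and $-\ln(1-x)\ge x$.

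*Part 1.* Fix $X^*\in\mathcal X'$, and let $L^*$ be its cumulative loss for the rounded costs. This exceeds its true cumulative loss by at most $N+1$. Rounding can only increase the learner's loss, so we work with rounded costs. Put $\Lambda:=L^*+(N+1)\gamma$.

Let $r^t_j(X)$ be the total weight of the requests that are given to summary $j$ on trial $t$ and missed by $X$. By (5), $r^t_j(X)\le\min_{i\in X}d^t_i$. Define
$$f^t_j(X):=\sum_{i\in X}c^t_i+\frac{r^t_j(X)}{\lambda_j}\in[0,N+1],\qquad x_j:=\sum_t\mathbb Ef^t_j(Y^t_j),$$
where $Y_j^t$ is the set $Y_j$ on trial $t$. Let $W_j$ be the total weight received by summary $j$, and let $\Delta_j$ be the sum of its errors.

On trial $t$, the function $G_j$ changes by $f^t_j$ plus the effect of any halvings. Also $\sum_tf^t_j(X^*)\le L^*$. For the final value of $G_j$, the three facts give
$$\frac{x_j}2-\frac{\Delta_j}{\lambda_j}\le\Phi(G_j)\le\Lambda+\frac{\Delta_j}{\lambda_j}.$$
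By Theorem 4.1 and $\mu\lambda_j=\lambda_{j-1}$, we obtain
$$x_j\le2\Lambda+\frac{W_j}{2\lambda_{j-1}}. \tag{6}$$

Extend the definition of $\pi_{j,\theta}$ to $j=k+1$. By independence, on each trial,
$$\frac1T\sum_\theta\pi_{j+1,\theta}=\frac1T\sum_\theta\pi_{j,\theta}\,\mathbb P(Y^t_j\text{ misses }E^t_\theta)\le\mathbb Er^t_j(Y^t_j). \tag{7}$$
The ceilings add weight at most $1/T$ per trial, so (7) gives $W_{j+1}\le\lambda_jx_j+1$. We also have $W_1\le T\le\lambda_0$. Induction using (6) now shows that $x_j\le4\Lambda+1$ for all $j$.

By (5), and (7) with $j=k$, the expected connection cost on trial $t$ is at most $\mathbb Er^t_k(Y^t_k)$. As $\lambda_k=1$, the expected cumulative loss is at most
$$\sum_{j\in[k]}x_j\le4kL^*+O(kN^2).$$

There are $k\le n$ summaries, each holding $O(n\beta)$ requests. That is $O(\mu^2n^4\gamma)$ requests in all, each taking $N$ bits. The counters $\bar c_i$ take $O(Nn)$ bits. This proves Part 1.

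*Part 2.* Some copy has $|X^*|\le K\le2|X^*|$. For this copy, the argument above bounds the opening costs of $Y_1,\dots,Y_k$ together with the terms of (5) that are not dropped. As opening costs are uniform, $Y_0$ costs at most $2L^*$ in expectation. It misses a dropped request with probability at most
$$(1-K/N)^{(N/K)\ln T}\le1/T,$$
so the dropped terms contribute at most $1$ in total. The copy therefore has expected cumulative loss at most $(4k+2)L^*+O(kN^2)$.

Apply facts 1 and 3 with the set of copies in place of $\mathcal X'$. They show that the combined learner loses at most twice this amount, plus $O(N^2)$.

In the copy with guess $K$ we have $\gamma=O(Kn)$, and a stored request takes $O(Nn^2/K)$ bits. Each of the at most $n+1$ copies thus uses $O(\mu^2Nn^7)$ bits. ∎

### A.4 Proof of Corollary 2.4

Let $s:=S/N\ge n^{10}$. Theorem 2.2 with $g=2$ gives $\alpha+2=\Omega(\ln T/\ln s)$. Zero opening costs and unit connection costs give $T\le\alpha T+R$, so $\alpha\ge1/2$. Together these prove the lower bound.

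For the upper bound take $\mu:=\lceil s^{1/25}\rceil$ in Theorem 2.3, so that $k\le\min\{n,\,1+25\ln T/\ln s\}$. Part 2 uses $O(Ns^{0.88})$ bits. If $S\ge N^3$ then $N\le\sqrt s$, and Part 1 uses $O(Ns^{0.98})$ bits. Both are at most $S$ when $T$ is large. ∎

### A.5 Proof of Theorem 3.1

A fixed selection of size $xK$ has expected loss at least $\varepsilon x+q^x$ on a random request. This is at least $\varepsilon\rho$. Indeed, the case $x\ge\rho$ is clear, and for $x<\rho$ we have
$$q^x=\varepsilon\, e^{(\rho-x)\ln(1/q)}\ge\varepsilon(\rho-x).$$

Let $h(E)$ be the expected loss of $\operatorname{play}_t(u)$ on the request $E$, and let $a$ be its expected opening cost. Then $a\le h(E)\le a+1$, and $h$ has mean at least $\varepsilon\rho$ over a random request. If $a\ge\varepsilon(\rho-1)$, every request is costly. Otherwise
$$h(E)\le\varepsilon(\rho-1)+\mathcal I(E\text{ is costly at }(t,u)).$$
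Taking expectations shows that a random request is costly with probability at least $\varepsilon\ge1/T$. ∎

### A.6 Proof of Theorem 3.2

Let $\kappa$ be the fraction of $A$ killed by a random request. If $X_1,\dots,X_m$ are independent and uniform in $A$, then
$$\mathbb E(\kappa^m)=\mathbb E\left((1-p)^{|X_1\cup\dots\cup X_m|}\right).$$

Fix $X_1,\dots,X_{i-1}$, and let $U$ be their union. It contains at most $m$ sites of each block. A uniform member of $\Omega$ therefore has at least $3n$ sites in $U$ with probability at most
$$\binom K{3n}\left(\frac mb\right)^{3n}\le\left(eg\cdot\frac1{6g}\right)^{3n}\le2^{-3n}.$$
Since $A$ is large, the same event has probability at most $4^n2^{-3n}=2^{-n}$ for $X_i$. By (2), this is at most $\eta/4$. Hence
$$\mathbb E\left((1-p)^{|X_i\setminus U|}\ \middle|\ X_1,\dots,X_{i-1}\right)\le(1-p)^{K-3n}+\frac\eta4=\frac\eta2 .$$

Applying this for $i=m,m-1,\dots,1$ gives $\mathbb E(\kappa^m)\le(\eta/2)^m$. By Markov's inequality, $\mathbb P(\kappa>\eta)\le2^{-m}$. ∎

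### A.7 Proof of Theorem 3.3

A *record* consists of a number $r\in[n]$ of rounds and, for each $j\in[r]$:

- a state $v_j\in\{0,1\}^S$;
- a direction, left or right;
- a set $H_j\subseteq[T^3]$ of indices.

The sets $H_j$ must be pairwise disjoint. The *size* of the record is $\sum_j|H_j|$.

A record and a pool determine intervals and sets of candidates as follows. Start with $(a_0,z_0):=(0,T)$ and $A_0:=\Omega$. In round $j$, put $y_j:=\lfloor(a_{j-1}+z_{j-1})/2\rfloor$.

- If the direction is left, set $(a_j,z_j):=(a_{j-1},y_j)$ and $A'_j:=A_{j-1}\setminus V_{y_j}(v_j)$.
- If it is right, set $(a_j,z_j):=(y_j,z_{j-1})$ and $A'_j:=A_{j-1}\cap V_{y_j}(v_j)$.

In both cases set
$$A_j:=A'_j\setminus\bigcup_{i\in H_j}\operatorname{kill}(P_i).$$

The record is *valid* for the pool if, for every $j\in[r]$, the set $A'_j$ is large and every $P_i$ with $i\in H_j$ is heavy for $A'_j$. The pool is *good* if none of its requests is heavy for $\Omega$ and every valid record has size at most $1/(8\eta)$.

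**Lemma A.1.** *A random pool is good with probability at least $1/2$.*

*Proof.* By Theorem 3.2 and (2), some request is heavy for $\Omega$ with probability at most $T^32^{-m}\le1/4$.

Fix a record of size $h$. The set $A'_j$ depends only on the record and on the requests with indices in $H_1\cup\dots\cup H_{j-1}$. The requests with indices in $H_j$ are independent of these and of each other. Reveal the requests in the order $H_1,H_2,\dots,H_r$, applying Theorem 3.2 to each. This shows that the record is valid with probability at most $2^{-mh}$.

There are at most $2^{(S+2)n}$ ways to choose $r$, the states and the directions. The sets $H_j$ are specified by $h$ pairs of a round and an index, for which there are at most
$$(nT^3)^h\le2^{4nh}\le2^{mh/2}$$
choices. Since $m/(16\eta)=4Sn$, the probability that some record of size above $1/(8\eta)$ is valid is at most
$$2^{(S+2)n}\sum_{h>1/(8\eta)}2^{-mh/2}\le2^{(S+2)n+1-4Sn}\le\frac14 .\qquad\square$$

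**Lemma A.2.** *There is no elimination from a good pool.*

*Proof.* Suppose that $u_0,\dots,u_T$ is an elimination, and write $V_t:=V_t(u_t)$. We build a valid record one round at a time, maintaining three properties:

- (a) $A_j\subseteq V_{a_j}\setminus V_{z_j}$ and $1\le z_j-a_j\le2^{n-j}$;
- (b) $|A_j|\ge4^{-j}|\Omega|$;
- (c) every request in the pool kills at most $2\eta|A_j|$ members of $A_j$.

They hold for $j=0$, because $V_0=\Omega$, $V_T=\emptyset$ and no request is heavy for $\Omega$.

Suppose that they hold for $j-1$ and that $z_{j-1}-a_{j-1}\ge2$. Then $j\le n$ by (a). Take $v_j:=u_{y_j}$. The two possible sets $A'_j$ partition $A_{j-1}$, so we can choose a direction with
$$|A'_j|\ge|A_{j-1}|/2 .$$
Either direction preserves (a). By (b), $A'_j$ is large. By (c), every request kills at most $4\eta|A'_j|$ members of $A'_j$.

Let $H_j$ consist of the indices of all requests that are heavy for $A'_j$. A request with index in an earlier set $H_{j'}$ kills no member of $A'_j$, so $H_j$ is disjoint from the earlier sets. The extended record is therefore valid, and as the pool is good we have $|H_j|\le1/(8\eta)$. It follows that
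$$|A_j|\ge|A'_j|-\frac1{8\eta}\cdot4\eta|A'_j|=\frac{|A'_j|}2 ,$$
which gives (b). A request with index in $H_j$ kills no member of $A_j$. Any other request kills at most $\eta|A'_j|\le2\eta|A_j|$ members. This gives (c).

The process ends with $(a_j,z_j)=(t-1,t)$ for some $t\in[T]$. By (a) and the definition of an elimination, a single request in the pool kills all of $A_j$. But $A_j$ is non-empty by (b), and $2\eta<1$ by (2). This contradicts (c). $\square$

The two lemmas together prove the theorem. ∎
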